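# Optimal Estimation of Lateral and Interior Mixing Vectors in Under-determined Non-negative Source Separation

Claude

*Autonomous unpublished manuscript*

*Abstract*— Convex Analysis of Mixtures (CAM) reads the mixing matrix of non-negative sources off the lateral edges of the data cone. When sources outnumber mixtures, some columns may lie inside the cone, where edge detection cannot find them. We study this case for $N$ independent data points whose sources may be mutually dependent and have an unknown joint density. If that density is continuous and positive at the origin, and the columns lie in a known open half-space, two mixtures identify the source number and every column. Our main result is the minimax rate for each column when, in addition, the density is Hölder smooth of known order $\beta>1$ on the closed orthant and the columns are in general position. With $q\ge1$ more sources than mixtures and no noise, the rate is $N^{-\rho}$, where $\rho=\frac{\beta+1}{2\beta+q+1}$ for a lateral edge and $\rho=\max\{\frac{\beta}{2\beta+q+2},\frac{\beta-q+1}{2\beta+1}\}$ for an interior column. The bounds match up to constants, apart from a logarithmic factor in two borderline cases. They are attained by an algorithm whose cost is linear in $N$ for fixed dimensions. We also give upper and lower bounds under Gaussian noise of known covariance.

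## I. INTRODUCTION

Blind Source Separation (BSS) starts from the linear model $X=AS$, in which $M$ mixtures of $K$ hidden sources are recorded at $N$ data points. In tissue deconvolution and medical imaging, the sources are non-negative and correlated, and each further mixture requires another specimen or scan. It is therefore important to know what can be learned about $A$ in the under-determined case $K>M$.

Established approaches to this case rely on independent sources [2], sparse sources [3], or bounded sources with a product-shaped support [4]. Zhu, Wang, Miller and Wang [1] instead assume a Well-Grounded Point (WGP) for each source, that is, a data point at which that source alone is active. They prove that the lateral edges of the data cone return $A$ exactly when no column is a non-negative or non-positive combination of the others. This is their condition (*A*3), and for $K>M$ it requires at least three mixtures.

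Other work finds extreme columns in the presence of noise [5, 6] or from points lying on facets [7]. Volume minimization dispenses with WGPs, with guarantees for full column rank [8, 9]. Statistical rates are available for uniformly sampled simplices [10, 11] and for the extreme points of admixture models [12].

These results leave three questions unanswered for dependent sources. First, can a column inside the cone be recovered at all? Nguyen [12] left the corresponding question open for admixture models. Second, how accurately can each column be estimated when no data point is pure? Third, does edge detection achieve that accuracy?

We answer all three for sources whose joint density is smooth and positive at the origin. The starting observation is that the boundary of the source orthant leaves singularities in the mixture density. They occur at the apex of the cone, on its faces, and on hyperplanes through its interior. The apex alone identifies every column. The other singularities determine the best possible accuracy, which we establish for columns in general position in a known half-space. In this model, (*A*3) marks the boundary between a faster and a slower rate. For $K\ge4$, every estimate of a lateral edge that lies within the noise-free data cone is suboptimal by a power of $N$.

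Section II states the theorems, Section III gives the algorithm, and Section IV compares the rates. Proofs are in the Appendix.

## II. THEORY AND METHODS

### A. Assumptions of the Model

We observe $N$ independent copies $x_1,\dots,x_N$ of

$$x=As+\varepsilon,\qquad A=[a_1\dots a_K]\in\mathbb R^{M\times K},\quad M\ge2. \tag{1}$$

The columns have unit length. The source vector $s$ has an unknown density $f$ on the closed orthant $\mathbb O=\mathbb R_+^K$. The noise $\varepsilon\sim N(0,\Sigma)$ is independent of $s$ and may be zero. We write $\sigma^2=\|\Sigma\|$ and $q=K-M$.

Fix $\beta>1$ and let $m=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the largest among the sup norms of the derivatives of order at most $m$ and the $(\beta-m)$-Hölder constants of the derivatives of order $m$. Our rates use the following assumptions.

(*B*1) (Smooth sources) $\|f\|_\beta\le L$ on $\mathbb O$, and $f(0)\ge1/L$.

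(*B*2) (Half-space) A known unit vector $\gamma$ satisfies $\gamma\cdot a_k\ge\tau>0$ for all $k$.

(*B*3) (General position) Every $M\times M$ minor of $A$ has absolute value at least $\tau$.

Under (*B*1), the sources may be strongly dependent and exact WGPs have probability zero. The synthetic source law of [1], a mixture of independent exponentials and folded correlated Gaussians, satisfies (*B*1) for every $\beta$ with a suitable $L$. Densities that vanish at the origin, such as the log-normal, do not. Condition (*B*2) permits negative entries, and holds for non-negative matrices with $\gamma$ proportional to the all-ones vector.

**Definition 1.** A *wall* is a hyperplane spanned by $M-1$ columns. It is a *facet* if all other columns lie on one side of it. A *ridge* is the span of $M-2$ columns of a facet.

We identify these objects with their index sets. Under (*B*2) and (*B*3), each column is either a lateral edge of the cone $\mathcal C\{A\}$ generated by the columns, or lies in its interior. Each ridge belongs to exactly two facets. For $M=2$, the only ridge is the origin.

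### B. Identifiability of the Model

**Theorem 1 (Identifiability).** Fix $M\ge2$ and $\gamma$. Consider all models (1), with any $K$ and $\Sigma$, in which $\gamma\cdot a_k>0$ for every $k$ and $f$ is continuous and positive at the origin. The law of $x$ determines $K$, $\Sigma$, and the columns of $A$ up to permutation.

This does not conflict with Theorem 1 of [1], which concerns identification by edge detection. Some condition on $f$ is needed, since otherwise an interior column could be absorbed into the other sources.

### C. Optimal Accuracy for Each Column

**Definition 2.** For $q\ge1$, Table I assigns exponents $\kappa_k$ and $\mu_k$ to column $k$. We set $\rho_k=\kappa_k/\mu_k$.

TABLE I. EXPONENTS OF A COLUMN

| Column | Estimated from | $\kappa_k$ | $\mu_k$ |
|---|---|---|---|
| Lateral edge | facets | $\beta+1$ | $2\beta+q+1$ |
| Interior; $q\ge3$, or $q=2$ and $\beta\le4$ | ridges | $\beta$ | $2\beta+q+2$ |
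| Interior; $q=1$, or $q=2$ and $\beta>4$ | interior walls | $\beta-q+1$ | $2\beta+1$ |

Throughout, $M,K,\beta,L,\tau$ are fixed, while $\Sigma$ may vary with $N$. The symbols $c$, $C$, $\lesssim$ and $O_P$ involve constants that depend on the fixed parameters.

**Theorem 2 (Upper bound).** Let $q\ge1$. The algorithm of Section III is given $\beta,L,\tau,\gamma,\Sigma$, but not $K$ or $f$. Uniformly over models satisfying (*B*1)–(*B*3) with $\sigma\le1$, it returns the true $K$ with probability tending to one and, after a permutation,

$$\|\hat a_k-a_k\|=O_P\big(N^{-\rho_k}+\sigma^{\kappa_k}\big),\qquad k=1,\dots,K. \tag{2}$$

The errors also tend to zero in probability when $\sigma$ is fixed. The algorithm uses $O(N)$ function evaluations and arithmetic operations.

**Theorem 3 (Lower bound).** Let $q\ge1$, let $L$ exceed a constant depending on $K$ and $\beta$, and fix $A$ satisfying (*B*2) and (*B*3) with $2\tau$ in place of $\tau$. Fix a column $k$. There is $c>0$ such that the following hold for large $N$.

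(i) For any $\Sigma$, every estimator of column $k$ errs by at least $cN^{-\rho_k}$ with probability at least $1/4$ in some model satisfying (*B*1)–(*B*3). The mixing matrix of that model differs from $A$ only in column $k$, and by $o(1)$. In two borderline cases, $N$ is replaced by $N\log N$: a lateral edge with $q=1$, and an interior column with $(q,\beta)=(2,4)$.

(ii) If $\Sigma=\sigma^2I$ with $\sigma\le1$, the same statement holds with the bound $cN^{-\zeta}\sigma^{\beta+1}$ for a lateral edge and $cN^{-\zeta}\sigma^\beta$ for an interior column. Here $\zeta>0$ is arbitrary and $c$ depends on $\zeta$.

Thus $\rho_k$ is the exact noise-free minimax exponent, and revealing all the other columns would not improve it. With isotropic noise, (2) is optimal up to a factor $N^\zeta$, except possibly for interior columns with $q=2$ and $\beta>4$.

**Theorem 4 (Limit of edge detection).** Assume (*B*2), (*B*3), $\Sigma=0$ and $f(s)\le C(1+\|s\|)^{-K-1}$. If $a_k$ is a lateral edge, then with probability at least $1/2$, every unit vector in the data cone $\mathcal C\{X\}$ is at distance at least $cN^{-1/(K-1)}$ from $a_k$.

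Theorem 4 covers every method that selects or averages data points. It includes CAM, because a sector central ray $r$ is proportional to $\sum_n(r\cdot x_n)x_n$, summed over its sector, and these coefficients are non-negative.

## III. THE ALGORITHM

We list the steps and then explain them.

**Apex, Wall and Ridge Algorithm**

(1) Use data near the apex to estimate $K$ and a pilot matrix. Read the facets and column types from the pilot.

(2) Refine the normal of every facet.

(3) For each interior column, estimate walls through it, using ridges or direct refinement as specified in Table I.

(4) Let $\hat a_k$ be the unit vector $a$ with $\gamma\cdot a\ge0$ that minimizes $\sum(\hat v\cdot a)^2$. The sum is over the unit normals $\hat v$ of the facets through $k$ if $k$ is a lateral edge, and of the walls from step (3) otherwise.

Half of the data are used to estimate $K$. The other half are split into a bounded number of equal blocks, and each later stage uses a fresh block. If a stage is undefined, the output is arbitrary.

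### A. Noise Correction

Our test functions $\Psi$ are polynomials times $e^{-u\cdot x}$, or integrals of these over a compact set of complex $u$. Following [17], put $\Psi^\sharp(x)=E\,\Psi(x+\mathrm i\varepsilon')$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Let $\langle\Psi\rangle$ be the average of $\Psi^\sharp$ over the current block. Since $Ee^{-u\cdot(\varepsilon+\mathrm i\varepsilon')}=1$ for all $u$,

$$E\langle\Psi\rangle=E\Psi(As),\qquad \operatorname{Var}\langle\Psi\rangle\lesssim N^{-1}E|\Psi(As+\varepsilon+\mathrm i\varepsilon')|^2. \tag{3}$$

For a sufficiently large constant $C_0$, define the bandwidth $h(\mu)$ as the solution of

$$Nh^\mu=\exp(C_0\sigma^2/h^2). \tag{4}$$

Then $h(\mu)\lesssim\max(N^{-1/\mu},\sigma)$ and $h(\mu)\lesssim(\log N)^{-1/2}$. Let $\mu_*=2\beta+q+2$ and $h_*=h(\mu_*)$. For $\mu\le\mu_*$ and large $N$, (4) gives

$$h_*^{\mu_*/\mu}\le h(\mu)\le h_*. \tag{5}$$

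### B. Source Number and Pilot Estimate

With $t=(\log N)^{1/4}$, let $\hat K$ be the integer nearest to $\log_2\big(\langle e^{-t\gamma\cdot x}\rangle/\langle e^{-2t\gamma\cdot x}\rangle\big)$. Later stages use $\hat K$ for $K$.

Next take $t=h_*^{-1/(MK+2)}$. Fix a finite set $\mathcal U$ within distance $\tau/2$ of $\gamma$ on which no non-zero form of degree $K$ vanishes identically. The pilot $\tilde A$ minimizes

$$\max_{u\in\mathcal U}\Big|\tilde c\prod_k(u\cdot\tilde a_k)-\frac1{t^K\langle e^{-tu\cdot x}\rangle}\Big|$$

over a $1/t$-net of the set where $\tilde c\in[1/L,L]$, $\|\tilde a_k\|=1$ and $\gamma\cdot\tilde a_k\ge\tau$. The net has $O(t^{MK+1})=O(N)$ points.

**Lemma 1.** $\Pr(\hat K=K)\to1$ and, after a permutation, $\|\tilde a_k-a_k\|=O_P(\eta_0)$, where $\eta_0=h_*^{1/(K(MK+2))}$.

### C. Refinement of a Wall

Set $p=q+1$ for a facet and $p=1$ for any other wall. Put $\kappa=\beta+p-q$ and $\mu=2\beta+p$. In every case where the algorithm uses this step, $\kappa>1$.

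Choose a real Schwartz function $\varphi$ whose Fourier transform is supported in $1\le|\omega|\le2$. Write $\varphi_r$ for its $r$th Schwartz antiderivative, and require

$$\varphi_q(0)=1,\qquad \varphi_{q+1}(0)=\dots=\varphi_{q+1+m}(0)=0. \tag{6}$$

This is possible because the powers $(\mathrm i\omega)^{-r}$ are linearly independent on that band.

Given a unit normal estimate $v$, let $\Pi$ be the orthogonal projection onto $v^\perp$. Compute

$$V=\big\langle\varphi(v\cdot x/h)\,\Pi x\,e^{-\gamma\cdot x}\big\rangle,\qquad W=h^{-1}\big\langle\varphi'(v\cdot x/h)\,\Pi x(\Pi x)^Te^{-\gamma\cdot x}\big\rangle.$$

Replace $v$ by $v-W^{-1}V$, normalized, with the inverse taken on $v^\perp$.

**Lemma 2.** Suppose $\kappa>1$, $h\ge h(\mu)$ and $h\to0$. If the error of $v$ is $O_P(h^{(\kappa+1)/2})$, then its error after the update is $O_P(h^\kappa)$.

Start from the pilot with $h_1=\max(\eta_0^{2/(\kappa+1)},h(\mu))$, and continue with $h_{j+1}=\max(h_j^{2\kappa/(\kappa+1)},h(\mu))$. By (5), the bandwidth reaches $h(\mu)$ after a bounded number of stages.

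### D. Refinement through a Ridge

Let $k$ be interior and fix a facet $F$. For each $i\in F$, consider the ridge $I=F\setminus\{i\}$. Let $v_1,v_2$ be the refined inner unit normals of its two facets, and put $u(\theta)=v_1+\theta v_2$ and $h=h_*$.

Choose weights $\lambda_1,\dots,\lambda_{m+1}$ such that $\sum_l\lambda_ll^{-r}$ equals $1$ for $r=0$ and $0$ for $r=1,\dots,m$. Compute

$$Y(\theta)=\sum_{l=1}^{m+1}\lambda_l\,(l/h)^{q+2}\big\langle\exp(-(l\,u(\theta)/h+\gamma)\cdot x)\big\rangle.$$

Interpolate $1/Y$ at $q+3$ fixed points of $[1,2]$ by a polynomial of degree at most $q+2$. Let $\hat\theta$ be its real root nearest to $-(v_1\cdot\tilde a_k)/(v_2\cdot\tilde a_k)$.

**Lemma 3.** The vector $u(\hat\theta)/\|u(\hat\theta)\|$ estimates a unit normal of the wall $I\cup\{k\}$ with error $O_P(h_*^\beta)$.

## IV. EXAMPLES AND COMPARISON

The comparisons here follow from the theorems; we report no numerical experiments.

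Take two mixtures with $a_1=(1,0)^T$, $a_2=(0,1)^T$ and $a_3$ strictly between them. The cone is the same quadrant for every $a_3$, so its edges carry no information about the third source. Nevertheless, under (*B*1) and without noise, that source is detected and $a_3$ is estimated at the optimal rate $N^{-\beta/(2\beta+1)}$.

TABLE II. NOISE-FREE RATE EXPONENTS FOR $\beta=2$ (LARGER IS BETTER)

| $M$ | $K$ | Ceiling for edge detection | Lateral edge, optimal | Interior column, optimal |
|---|---|---|---|---|
| 3 | 4 | 1/3 | 1/2 | 2/5 |
| 3 | 6 | 1/5 | 3/8 | 2/9 |
| 2 | 6 | 1/5 | 1/3 | 1/5 |
| 20 | 21 | 1/20 | 1/2 | 2/5 |
| 20 | 22 | 1/21 | 3/7 | 1/4 |

Edge detection needs data points at which $K-1$ sources are small together. A facet needs only $q+1$ small sources, and a ridge needs $q+2$. This is why the optimal exponents depend on $K$ and $M$ only through their difference. For $q\ge3$, the optimal rate for an interior column is obtained from data near the ridges of the cone, far from the column itself.

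## V. CONCLUSION AND DISCUSSION

For non-negative sources with a smooth joint density that is positive at the origin, and columns in general position in a known half-space, we have determined the minimax exponent of every column of an under-determined mixing matrix. Independence, exact WGPs and the requirement that all columns be lateral edges are not needed.

Several ingredients come from earlier work. The Laplace transform $1/\prod_k(u\cdot a_k)$ is that of the multivariate truncated power [15], and related formulas recover polytopes from moments [16]. Kinks of source densities have also been used for identifiability in nonlinear independent component analysis [20]. The first and third rows of Table I have scalar counterparts in endpoint estimation [13] and indirect change-point estimation [14]. Our wall step adapts the zero-crossing idea of [14]. To our knowledge, the reduction of the separation problem to these singularities, the ridge regime and the lower bounds are new. The lower bounds must conceal the movement of a column at all singularities at once, using a single smooth source density.

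The results have limits. Constants may grow rapidly with $K$, and the rates assume known smoothness and noise covariance. We have not determined the exact rate for a fixed noise level. Finally, the results concern $A$ and $K$. An individual source vector is not determined by its mixtures when $K>M$ and the sources have a density.

## APPENDIX

Write $\Lambda(u)=Ee^{-u\cdot As}$. For real $u$, (3) gives

$$\operatorname{Var}\langle e^{-u\cdot x}\rangle\lesssim N^{-1}e^{2\sigma^2\|u\|^2}\Lambda(2u). \tag{7}$$

When analyzing a stage, we condition on earlier blocks and on the event that their $O_P$ bounds hold with a large fixed constant. By (*B*3), the unit normal of a wall has inner product at least $\tau$ in absolute value with every column outside it.

### A. Proof of Theorem 1

For $u$ near $\gamma$, as $t\to\infty$,

$$t^K\Lambda(tu)=\int_{\mathbb O}f(s/t)e^{-u\cdot As}\,ds\longrightarrow\frac{f(0)}{\prod_k(u\cdot a_k)}. \tag{8}$$

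Indeed, dominated convergence applies where $s/t$ lies in a neighborhood of the origin on which $f$ is bounded. The rest contributes at most $t^Ke^{-ct}$. Hence

$$\log Ee^{-tu\cdot x}=\tfrac12t^2u^T\Sigma u-K\log t+\log\frac{f(0)}{\prod_k(u\cdot a_k)}+o(1).$$

Two models with the same law therefore have the same $\Sigma$, the same $K$, and the same polynomial $\prod_k(u\cdot a_k)/f(0)$. Unique factorization gives the same columns up to order and scalar multiples. Unit length and $\gamma\cdot a_k>0$ fix the multiples. ∎

### B. Proof of Lemma 1

Under (*B*1), $f$ is Lipschitz, so the error in (8) is $O(1/t)$. For $t=(\log N)^{1/4}$, the variances in (7) are at most $N^{-1+o(1)}$. The ratio defining $\hat K$ therefore tends to $2^K$ in probability.

For the second choice of $t$, (4) and (7) bound the variance of $t^K\langle e^{-tu\cdot x}\rangle$ by $Ct^Kh_*\lesssim t^{-2}$. The forms $\tilde c\prod_j(u\cdot\tilde a_j)$ and $\prod_j(u\cdot a_j)/f(0)$ thus differ by $O_P(1/t)$ on $\mathcal U$, and hence on the unit sphere.

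Fix $k$. Some unit $u\perp a_k$ satisfies $|u\cdot\tilde a_j|\ge c\operatorname{dist}(\tilde a_j,\mathbb Ra_k)$ for all $j$, since a random one does so with positive probability. The true form vanishes at this $u$. Hence some $\tilde a_j$ is within $O_P(t^{-1/K})$ of $\pm a_k$, and (*B*2) fixes the sign. The true columns are at least $\tau$ apart, so this matching is a bijection. ∎

### C. Proof of Lemma 2

**Lemma 4.** Let $\psi$ be a Schwartz function with Fourier support in $1\le|\omega|\le2$ and Schwartz antiderivatives $\psi_r$. Suppose $c\le|b_j|\le C$, and let $G$ satisfy $\|e^{c\sum_js_j}G\|_\beta\le1$ on $\mathbb R_+^{q+1}$. For $h\le1$ and real $z$,

$$\int\psi\Big(\frac{b\cdot s+z}h\Big)G(s)\,ds=\sum_{|\alpha|\le m}\partial^\alpha G(0)\,\psi_{q+1+|\alpha|}(z/h)\prod_j\Big(\frac{-h}{b_j}\Big)^{\alpha_j+1}+R,$$

where $|R|\lesssim h^{\beta+1}$. If all $b_j$ have the same sign, then also $|R|\lesssim h^{\beta+q+1}(1+|z|/h)^D$, with $D=\beta+q+2$.

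*Proof.* Consider one variable first. Integrating by parts $m$ times produces the terms of order below $m$ and leaves

$$(-h/b)^m\int_0^\infty\psi_m((bs+z)/h)\,G^{(m)}(s)\,ds.$$

Write $G^{(m)}=G^{(m)}(0)+g$. The constant produces the term of order $m$. Extended by zero, $g$ is $(\beta-m)$-Hölder on $\mathbb R$. Since $\int\psi_m=0$, we may subtract $g(-z/b)$ from it, and the remainder is $O(h^mh^{1+\beta-m})$, uniformly in $z$. This argument holds for every positive smoothness order.

In several variables, apply it to $s_1$. The remainder is integrable in the other variables because of the exponential weight. The boundary term of order $a$ carries a factor $h^{a+1}$ and has smoothness $\beta-a$ in the other variables. Induction on the number of variables gives the expansion and the first bound.

If the $b_j$ have one sign, replace $G$ by its Taylor polynomial of degree $m$. Integration by parts shows that this polynomial gives exactly the displayed sum. The error is at most

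$$C(1+|z|/h)^D\int(1+\|s\|/h)^{-D}\|s\|^\beta\,ds,$$

which gives the second bound. ∎

Now let $I$ index the wall and let $J$ be its complement, so $|J|=q+1$. Let $v^*$ be the true unit normal and $\eta=\|v-v^*\|\lesssim h^{(\kappa+1)/2}=o(h)$. Put $d=v-v^*/(v\cdot v^*)$. Then $d\perp v$, $\|d\|\lesssim\eta$, and $v-d$ is parallel to $v^*$.

With $y=A_Is_I$, we have $v\cdot As=b\cdot s_J+z$, where $b_j=v\cdot a_j$ and $z=d\cdot\Pi y$. Here $|b_j|\ge\tau/2$, and the $b_j$ have one sign if the wall is a facet.

Apply Lemma 4 in $s_J$, with $\psi=\varphi$ for $V$ and $\psi=\varphi'$ for $W$. The function $G$ is a polynomial times $f(s)e^{-\gamma\cdot As}$, so its weighted norm is $O(e^{-c\|s_I\|})$. By (6),

$$\varphi_{q+1}(z/h)=z/h+O(z^2/h^2),\qquad\varphi_q(z/h)=1+O(|z|/h).$$

For $1\le r\le m$, we also have $\varphi_{q+1+r}(z/h)=O(z^2/h^2)$ and $\varphi_{q+r}(z/h)=O(|z|/h)$. Integrating over $s_I$ gives

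$$EV=h^q\big[B\Gamma d+O(\eta^2/h+h^\kappa)\big],\qquad EW=h^q\big[B\Gamma+O(\eta/h+h^{\kappa-1})\big],$$

where

$$B=\prod_{j\in J}(-b_j)^{-1},\qquad\Gamma=\int\Pi y(\Pi y)^Te^{-\gamma\cdot y}f(s_I,0)\,ds_I.$$

Since $f\ge1/(2L)$ on a fixed neighborhood of the origin and $\Pi A_I$ is well conditioned, the eigenvalues of $\Gamma$ on $v^\perp$ are at least $c$.

For the variances, compact Fourier support gives $|\varphi(t+\mathrm it')|\lesssim e^{2|t'|}(1+|t|)^{-D}$, and likewise for $\varphi'$. Take Gaussian expectations in (3) and use $|z|\lesssim h\|s_I\|$. This yields

$$\operatorname{Var}V+h^2\operatorname{Var}W\lesssim\frac{e^{C\sigma^2/h^2}}N\int_{\mathbb O}\frac{e^{-c\|s\|}\,ds}{(1+|b\cdot s_J|/h)^{2D}}\lesssim h^\mu h^p=h^{2(q+\kappa)}.$$

The integral is $O(h)$ in general and $O(h^{q+1})$ when the $b_j$ have one sign. The prefactor is at most $h^\mu$ by (4).

Consequently $W^{-1}V=d+O_P(\eta^2/h+h^\kappa)=d+O_P(h^\kappa)$. ∎

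### D. Proof of Lemma 3

By Lemma 2 and (5), $v_1$ and $v_2$ have errors $O_P(h^{\beta+1})$. Let $J$ be the complement of $I$, so $|J|=q+2$. For $\theta\in[1,2]$ and $u=u(\theta)$, we have $u\cdot a_j=O(h^{\beta+1})$ for $j\in I$. For $j\in J$, we have $u\cdot a_j\ge\tau/2$, because column $j$ lies outside at least one of the two facets.

Put $G(s)=f(s)e^{-\gamma\cdot As}$. For $t\asymp1/h$,

$$t^{q+2}\Lambda(tu+\gamma)=\iint e^{-u\cdot A_Js_J}\,e^{-tu\cdot A_Is_I}\,G(s_I,s_J/t)\,ds_J\,ds_I.$$

Replacing the middle factor by $1$ costs $O(h^\beta)$. Taylor expansion of $G$ in $s_J$ then gives $\sum_{r=0}^mc_r(\theta)t^{-r}+O(h^\beta)$, with coefficients independent of $t$ and

$$c_0(\theta)=\frac{c_I}{P(\theta)},\qquad P(\theta)=\prod_{j\in J}u(\theta)\cdot a_j,\qquad c_I=\int G(s_I,0)\,ds_I\asymp1.$$

If $I$ is empty, $c_I=f(0)$. The weights $\lambda_l$ cancel the terms with $r\ge1$, so $EY=c_I/P+O(h^\beta)$.

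The same substitution gives $\Lambda(2tu+2\gamma)\lesssim h^{q+2}$. Hence (4) and (7) yield $\operatorname{Var}Y\lesssim h^{\mu_*-q-2}=h^{2\beta}$. The interpolating polynomial therefore has coefficients within $O_P(h^\beta)$ of those of $P/c_I$.

The polynomial $P$ has the root $\theta_k=-(v_1\cdot a_k)/(v_2\cdot a_k)$, which is bounded because $k$ is interior. The vector $u(\theta_k)$ has length at least $c$, as its inner product with the remaining column of the second facet shows. It is orthogonal to $a_k$, and orthogonal to the columns in $I$ up to $O(h^{\beta+1})$. After normalization, it is therefore within $O(h^{\beta+1})$ of a unit normal of $I\cup\{k\}$.

By (*B*3), the other factors of $P$ are bounded away from zero at $\theta_k$, so $|P'(\theta_k)|\ge c$. The interpolant thus has exactly one root in a fixed interval about $\theta_k$, and that root is $\theta_k+O_P(h^\beta)$. The pilot is consistent, so this root is selected. ∎

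### E. Proof of Theorem 2

By Lemma 1, all $M\times M$ minors of the pilot have the correct signs with probability tending to one. Its facets and column types are then correct. Lemmas 2 and 3 show that every normal used for column $k$ has error $O_P(h(\mu_k)^{\kappa_k})$.

The corresponding true normals span $a_k^\perp$. For a lateral edge, this holds because an edge is the intersection of the facets containing it. For an interior column, it holds for the walls $(F\setminus\{i\})\cup\{k\}$ with $i\in F$, because $F\cup\{k\}$ is a basis. We use these walls in both interior cases.

The class of matrices is compact and the facet structure is locally constant on it. The smallest non-zero singular value of the matrix of true normals is therefore bounded below, and step (4) gives

$$\|\hat a_k-a_k\|=O_P\big(h(\mu_k)^{\kappa_k}\big).$$

The two bounds following (4) give (2) and consistency. There are boundedly many stages, each costing $O(N)$. ∎

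### F. Proof of Theorem 3

Take $k=1$. Constants may now depend on $A$. Let $A'$ result from replacing $a_1$ by a unit vector $a_1+\delta b$, where $\|b\|=1$ and $\delta$ is small. Then $A'$ satisfies (*B*2) and (*B*3).

Write $T_\#g$ for the image of a measure or density $g$ under a map $T$, and let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity does not increase under maps or added noise, and it is subadditive over sums of positive measures.

It suffices to find densities $f_0,f'$ satisfying (*B*1) with $H^2(A_\#f_0,A'_\#f')\le1/(4N)$. The two sample laws are then within total variation distance $1/2$, so any estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of them [19].

*1) Local pieces.* Let $f_0(s)\propto(1+\|s\|^2)^{-K}$. For large $L$, every density sufficiently close to $f_0$ in $\|\cdot\|_\beta$ satisfies (*B*1).

Let $Z$ be a union of coordinate subspaces. A Whitney partition [18, Ch. VI] provides centers $z_\nu$, distances $r_\nu=\operatorname{dist}(z_\nu,Z)$ and smooth functions $\chi_\nu\ge0$ with the following properties:

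- $\sum_\nu\chi_\nu^2=1$ off $Z$.
- $\chi_\nu$ is supported within $r_\nu/(8K)$ of $z_\nu$, and $|\partial^\alpha\chi_\nu|\lesssim r_\nu^{-|\alpha|}$.
- The balls $B_\nu$ of radius $r_\nu/2$ about $z_\nu$ have bounded overlap.

Put $f_\nu=\chi_\nu^2f_0\mathbf 1_{\mathbb O}$, discard the zero pieces, and let $\omega_\nu=f_0(z_\nu)$. Since $r_\nu\le\|z_\nu\|$, we have $f_0\asymp\omega_\nu$ and $|\partial^\alpha f_0|\lesssim\omega_\nu r_\nu^{-|\alpha|}$ on $B_\nu$.

For a set $I$ of $M$ indices, let $w$ be supported on $I$ with $A'w=b$. Define $T_Is=s-\delta s_1w$, so that

$$A'T_I=A. \tag{9}$$

Suppose that $s_j\gtrsim r_\nu$ on the support of $\chi_\nu$ for every $j\in I\setminus\{1\}$, and that $\eta_\nu=\delta(1+|z_{\nu,1}|/r_\nu)$ is small. Then $T_I$ preserves the sign of every coordinate on that support. Hence $g_\nu=T_{I\#}f_\nu-f_\nu$ is smooth on $\mathbb O$, is supported in $B_\nu\cap\mathbb O$, and has integral zero. The mean value theorem, applied to the derivatives of $\chi_\nu^2f_0$ and to $\chi_\nu\sqrt{f_0}$, gives

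$$|\partial^\alpha g_\nu|\lesssim\eta_\nu\omega_\nu r_\nu^{-|\alpha|},\qquad H^2(T_{I\#}f_\nu,f_\nu)\lesssim\eta_\nu^2\omega_\nu r_\nu^K. \tag{10}$$

*2) A lateral edge.* Let $Z$ consist of the vectors with at most $M-1$ non-zero coordinates. On each piece, the $M$ largest coordinates of the center remain $\gtrsim r_\nu$, and we take them as $I$. Put $t_\nu=r_\nu/(1+\|z_\nu\|)$, so that $\eta_\nu\lesssim\delta/t_\nu$. Since $Z$ has codimension $q+1$, integration over dyadic shells gives

$$\sum_{t_\nu\le t}\omega_\nu r_\nu^K\lesssim t^{q+1}.$$

Define $h$ by $\delta=c_0h^{\beta+1}$, with $c_0$ small, and set $f'=f_0+\sum_{t_\nu\ge h}g_\nu$. This is a density, because each selected piece has been replaced by its image. By (10), $|\partial^\alpha(f'-f_0)|\lesssim c_0h^{\beta-|\alpha|}$. Interpolation between orders $m$ and $m+1$ gives $\|f'-f_0\|_\beta\lesssim c_0$.

By (9), the selected pieces contribute equally to $A_\#f_0$ and $A'_\#f'$. For the other pieces, use (10) when $\eta_\nu$ is small and the bound $H^2\le2\int f_\nu$ otherwise. This gives

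$$H^2(A_\#f_0,A'_\#f')\lesssim\sum_{t_\nu<h}\min(1,\delta/t_\nu)^2\omega_\nu r_\nu^K\lesssim\delta^{q+1}+\delta^2\sum_{\substack{t\text{ dyadic}\\ \delta\le t\le2h}}t^{q-1}.$$

For $q\ge2$, this is $O(\delta^2h^{q-1})=O(\delta^{1/\rho_1})$. For $q=1$, it is $O(\delta^2\log(1/\delta))$.

*3) An interior column.* Here mass can also be moved along $\ker A'$ into the interior of the orthant. Such a move leaves the mixture law unchanged and smooths the perturbation.

**Lemma 5.** Let $A''$ have bounded entries and satisfy (*B*3). Let $\pi$ be a smooth, compactly supported density on $\ker A''$, let $u\in C_c^\infty(\mathbb R^K)$, and let $\mathbb O'$ be a translate of $\mathbb O$. Then $\pi*(u\mathbf 1_{\mathbb O'})$ has bounded weak derivatives up to order $q$, and its derivatives of order $q+1$ are finite measures. The bounds are uniform over translates, given bounds on the supports and derivatives of $\pi$ and $u$.

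*Proof.* Let $\ell_S$ be Lebesgue measure on the face of $\mathbb O'$ where the coordinates in $S$ are minimal. If $|S|\le q$, (*B*3) implies that $\ker A''$ projects onto $\mathbb R^S$ with a bounded right inverse. Any direction $e$ thus splits as $e'+e''$, with $e'\in\ker A''$ and $e''$ tangent to the face. Therefore

$$\partial_e[\pi*(u\ell_S)]=(\partial_{e'}\pi)*(u\ell_S)+\pi*((\partial_{e''}u)\ell_S)+\sum_{j\notin S}e''_j\,\pi*(u\ell_{S\cup\{j\}}).$$

By induction, a derivative of order $r\le q+1$ is a sum of terms of this form with $|S|\le r$. All of them are finite measures. Those with $|S|\le q$ are bounded functions, because the kernel and the face together span $\mathbb R^K$. ∎

Now let $Z$ consist of the vectors with $s_1=0$ and at most $M-2$ other non-zero coordinates. Its codimension is $q+2$, so

$$\sum_{r_\nu\le t}\omega_\nu r_\nu^K\lesssim\min(t,1)^{q+2}. \tag{11}$$

Also $|z_{\nu,1}|\le r_\nu$, so $\eta_\nu\lesssim\delta$. We assign each piece to one of two types, at least one of which applies.

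On a piece of the first type, $M-1$ coordinates other than the first are $\gtrsim r_\nu$. Take these and the index $1$ as $I$, and define $g_\nu$ as before.

On a piece of the second type, $s_1\gtrsim r_\nu$. Since the first column is interior, it is a strictly positive combination of the others. Thus $\ker A'$ contains a bounded vector $\xi$ with $\xi_1=-1$ and $\xi_j\ge c$ for all $j\ge2$. Let $\pi_\nu$ be a smooth probability density on $\ker A'$ of width $c''r_\nu$ centered at $c'r_\nu\xi$, where $c''\ll c'\ll1$ are fixed. Take any $I$ not containing $1$ and put

$$g_\nu=\pi_\nu*(T_{I\#}f_\nu-f_\nu).$$

For small $\delta$, its support lies in $B_\nu\cap\mathbb O$ at distance $\gtrsim r_\nu$ from the boundary of that set.

For both types, $\int g_\nu=0$ and $A'_\#g_\nu=A_\#f_\nu-A'_\#f_\nu$.

For the second type, the shears $T^ts=s-ts_1w$ give

$$g_\nu=\int_0^\delta\partial_w\big[\pi_\nu*T^t_\#(s_1f_\nu)\big]\,dt.$$

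After the change of variables $T^t$ and rescaling by $r_\nu$, Lemma 5 applies to the bracket with $A''=A'T^t$, which lies on the segment between $A$ and $A'$. Hence $G(y)=g_\nu(z_\nu+r_\nu y)/(\delta\omega_\nu)$ has uniformly bounded derivatives up to order $q-1$, and its derivatives of order $q$ have uniformly bounded total variation.

Let $G_\lambda$ be its mollification at scale $\lambda$ by a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,q$. Taylor's formula gives $\|G-G_\lambda\|_\infty\lesssim\lambda^{q-1}$ and $\|G-G_\lambda\|_{L^1}\lesssim\lambda^q$. Therefore

$$\|G-G_\lambda\|_{L^2}^2\lesssim\lambda^{2q-1},\qquad|\partial^\alpha G_\lambda|\lesssim\lambda^{-(|\alpha|-q+1)_+}. \tag{12}$$

The function $f''=f_0+\sum_\nu g_\nu$ is a density satisfying

$$|f''-f_0|\lesssim\delta f_0,\qquad A'_\#f''=A_\#f_0. \tag{13}$$

It need not satisfy (*B*1), so we approximate it by $f'=f_0+\sum_\nu\bar g_\nu$. Define $h$ by $\delta=c_0h^\beta$, and choose $\bar g_\nu$ as follows.

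- If $r_\nu<h$, put $\bar g_\nu=0$.
- If $r_\nu\ge h$, and either the piece is of the first type or $\beta\le q-1$, put $\bar g_\nu=g_\nu$.
- Otherwise, obtain $\bar g_\nu$ by replacing $G$ with $G_{\lambda_\nu}$, where $\lambda_\nu=c(h/r_\nu)^{\beta/(\beta-q+1)}$.

Each $\bar g_\nu$ has integral zero, is supported in $B_\nu\cap\mathbb O$, and is $O(\delta\omega_\nu)$. By (10) and (12), its derivatives of order $j\le m$ are $O(\delta h^{-j})$.

In the second case, the Hölder constant of its derivatives of order $m$ is $O(\delta r_\nu^{-\beta})$. In the third case $m\ge q-1$, so interpolation in (12) bounds that constant by $C\delta r_\nu^{-\beta}\lambda_\nu^{-(\beta-q+1)}$. Both bounds are $O(c_0)$. By bounded overlap, $f'$ satisfies (*B*1) and $f'\ge f_0/2$.

It follows that

$$H^2(A_\#f_0,A'_\#f')\le\int\frac{(f''-f')^2}{f'}\lesssim\delta^2\sum_{r_\nu<h}\omega_\nu r_\nu^K+\delta^2\sum_{r_\nu\ge h}(h/r_\nu)^{q'}\omega_\nu r_\nu^K.$$

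The second sum is present only if $\beta>q-1$, and then $q'=\beta(2q-1)/(\beta-q+1)$. Otherwise set $q'=\infty$.

By (11) and dyadic summation, the total is $O(\delta^2h^{\min(q+2,q')})$, with an extra factor $\log(1/\delta)$ if $q'=q+2$. Now $q'<q+2$ exactly when $q=1$, or $q=2$ and $\beta>4$. Equality holds only for $(q,\beta)=(2,4)$. Finally,

$$2+\frac{q+2}\beta=\frac{2\beta+q+2}\beta,\qquad2+\frac{q'}\beta=\frac{2\beta+1}{\beta-q+1}.$$

Thus $H^2\lesssim\delta^{1/\rho_1}$ for every column type, with a logarithmic factor in the two borderline cases. Taking $\delta=cN^{-\rho_1}$, or $\delta=c(N\log N)^{-\rho_1}$ in those cases, proves (i).

*4) The effect of noise.* Assume $\sigma>0$. Let $h=\sigma N^{-\zeta/(\beta+2)}$ and tile $\mathbb O$ by cubes $Q$ of side $h$. We first construct signed measures $\Delta_Q$, whose masses sum to zero, with two properties:

- $\Delta_Q$ is supported within distance $h$ of $Q$ and has total variation $\lesssim c_0h^\beta\int_Qf_0$.
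- $A'_\#(f_0+\sum_Q\Delta_Q)$ is within $O(N^{-2})$ of $A_\#f_0$ in total variation.

For an interior column, take $\delta=c_0h^\beta$ and $\Delta_Q=(f''-f_0)\mathbf 1_Q$. Both properties follow from (13).

For a lateral edge, use $f_0(s)=e^{-\sum_js_j}$ instead, and take $\delta=c_0h^{\beta+1}/\log N$. Fix any $I$. Put $\Delta_Q=T_{I\#}(f_0\mathbf 1_Q)-f_0\mathbf 1_Q$ for cubes within $C\log N$ of the origin, and $\Delta_Q=0$ for the others. Points of the former cubes move by $O(c_0h^{\beta+1})$, which gives the first property. The latter cubes have total mass at most $N^{-2}$, so (9) gives the second.

Fix an integer $D\ge2(\beta+2)/\zeta$. Using smooth functions on the unit cube that are dual to the monomials, replace each $\Delta_Q$ by a smooth $g_Q$, compactly supported in $Q$, with the same moments of order below $D$. Then $|\partial^\alpha g_Q|\lesssim c_0h^{\beta-|\alpha|}\inf_Qf_0$. For small $c_0$, the function $f'=f_0+\sum_Qg_Q$ is therefore a density satisfying (*B*1).

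The derivatives of order $D$ of the noise density have $L^1$ norm $O(\sigma^{-D})$. Taylor expansion on each cube shows that the two noisy laws differ in total variation by $O((h/\sigma)^D+N^{-2})=O(N^{-2})$. The sample laws then differ by $O(1/N)$, which proves (ii). ∎

### G. Proof of Theorem 4

Let $v$ be the sum of the inner unit normals of the facets containing $a_k$. Then $v\cdot a_k=0$ and $v\cdot a_j\ge\tau$ for $j\ne k$. For small $t$, the event $v\cdot x\le t\,\gamma\cdot x$ forces $\sum_{j\ne k}s_j\lesssim ts_k$. Its probability is at most

$$C\int_0^\infty(ts_k)^{K-1}(1+s_k)^{-K-1}\,ds_k\lesssim t^{K-1}.$$

Take $t=cN^{-1/(K-1)}$. With probability at least $1/2$, no data point satisfies this event. Every unit vector $a\in\mathcal C\{X\}$ then has $v\cdot(a-a_k)\ge t\,\gamma\cdot a\ge t\tau$. ∎
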